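Claude

*Autonomous unpublished manuscript*

*Research article*

# Minimax estimation of partial derivatives of the stationary density of a first-order vector autoregression: The role of the Jordan blocks at zero

**Abstract:** For wavelet estimators of a partial derivative $\partial^\beta f$ of the density of an ergodic process in $\mathbb R^d$, Didi and Bouzebda state an integrated mean square error (IMSE) of order $n^{-2(s-|\beta|)/(2s+1)}$, whatever the dimension. We ask when any estimator can reach or beat this rate for a stable autoregression $X_i=AX_{i-1}+\varepsilon_i$. The innovations are i.i.d. and bounded, but may be discrete or singular, and $f$ lies in a sufficiently large ball of bounded Sobolev densities of order $s>|\beta|$. If $A$ has corank $\kappa\ge1$, the minimax IMSE for the hardest derivative of order $|\beta|$ is of order $n^{-2(s-|\beta|)/(2s+\kappa)}$. The dimension-free rate is attainable for all derivatives of a given order if and only if $\kappa\le1$. For an individual derivative, we find the exact rate when $A$ is singular and no direction of differentiation lies in the range of $A^d$, which covers all nilpotent matrices. This rate depends on the Jordan blocks of $A$ at zero and has an additional regime $n^{-2(s-|\beta|)/\kappa}$. For $s\ge1/2$, one wavelet estimator attains these rates without knowledge of $A$ or $s$.

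**Keywords:** density derivatives; minimax lower bounds; vector autoregression; ergodicity; singular innovations; wavelet-based estimators; adaptation

**Mathematics Subject Classification:** 62C20, 62G07, 62G20, 62M10

## 1. Introduction

Partial derivatives of a density locate its modes and ridges, but they are hard to estimate in high dimension. With $n$ independent observations of a density of smoothness $s$ on $\mathbb R^d$, the optimal squared error for a derivative of order $b$ is of order $n^{-2(s-b)/(2s+d)}$; see [2]. Wavelet estimators of partial derivatives were studied in [3] under independence and in [4] under weak dependence. Didi and Bouzebda [1] consider stationary ergodic processes, and their Theorem 3.1 gives the IMSE as
$$O\big(n^{-2(s-b)/(2s+1)}\big)\tag{1.1}$$
in every dimension. Its proof counts $2^m$ coefficients at level $m$, where a cube carries about $2^{md}$. For independent data and $d\ge2$, no estimator satisfies (1.1) uniformly over large Sobolev balls of order $s$. However, [1, Remark 4.6] is motivated in part by autoregressions with discrete innovations, such as the non-mixing example of Andrews [5]. One may ask whether dependence of this kind makes (1.1) attainable after all.

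Dependence of a known form can help. Frees [6] and Giné and Mason [7] showed that the density of a function of several independent variables can often be estimated at the parametric rate. Convolution estimators based on this idea were developed for moving averages [8], invertible linear processes [9] and semiparametric autoregressions [10]. These time series results concern scalar processes whose innovations have a smooth density. They also exclude the degenerate case of independent observations, as in condition (C) of [9].

In several dimensions, degeneracy can be partial. The coefficient matrix may be singular without being zero, as in reduced-rank autoregression [11], and the innovations may be singular even though the stationary density is smooth. To our knowledge, minimax rates have not been obtained in this setting. We consider first-order autoregressions with bounded innovations and assume smoothness only of the stationary density. For singular $A$, we show that the corank of $A$ replaces $d$ in the classical rate for the hardest derivative of each order. Other derivatives of the same order can be easier, and we determine their rates when no direction of differentiation lies in the range of $A^d$. The estimator uses the plug-in idea of [6, 8, 9]. Its analysis rests on a form of the majorant argument of Wiener and Shapiro [12], which takes the place of all regularity assumptions on the innovations.

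Section 2 describes the model, the exponents and the estimator. Section 3 contains the upper bound, the lower bounds and the adaptation result. Section 4 applies them to (1.1), and Section 5 says what remains open. The proofs are in Appendix A.

**Notation.** We write $e_1,\dots,e_d$ for the standard basis, $|\cdot|$ for the Euclidean norm, $\langle t\rangle=\max(1,|t|)$ and $Q=[-1/2,1/2]^d$. For a multi-index $\beta$, we put $b=|\beta|=\sum_i\beta_i$. The Fourier transform is $\mathcal F\nu(t)=\int e^{-2\pi\mathrm i\,t\cdot x}\nu(dx)$. Positive constants $c,C$ may change from line to line. They may depend on $A,s,L,\beta$, but not on $n$, the resolution level or the innovation law. The relation $a_n\asymp a_n'$ means that $ca_n\le a_n'\le Ca_n$ for large $n$.

## 2. Mathematical backgrounds

### 2.1. Vector autoregressions

Let $A$ be a real $d\times d$ matrix that is *stable*, meaning that its spectral radius is less than one. Put $B=A^\top$. There is $\rho<1$ with $\|A^j\|\le C\rho^j$. Given bounded i.i.d. innovations $\varepsilon_i$ with law $\mu$, we observe $X_0,\dots,X_n$ from the stationary ergodic process
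$$X_i=AX_{i-1}+\varepsilon_i=\sum_{j\ge0}A^j\varepsilon_{i-j}.$$
If $X_0$ has density $f$, then $F=\mathcal Ff$ and $\varphi=\mathcal F\mu$ satisfy
$$F(t)=\varphi(t)F(Bt).\tag{2.1}$$
Smoothness is measured in the Sobolev space $H^s=\mathbf B_{s,2,2}$, with $\|f\|_{H^s}^2=\int\langle t\rangle^{2s}|F(t)|^2dt$. Throughout, $s$ is the smoothness of $f$ itself, which is the convention that matches the exponent $s-b$ in (1.1).

### 2.2. Jordan blocks at zero

For $k\ge1$, define
$$\kappa_k=\operatorname{rank}A^{k-1}-\operatorname{rank}A^k,\qquad b_k=\sum_{i:\ e_i\notin\operatorname{range}A^k}\beta_i .$$
Thus $\kappa_k$ is the number of Jordan blocks of $A$ with eigenvalue zero and size at least $k$, and $\kappa:=\kappa_1=\dim\ker A$ is the corank. The sequence $\kappa_k$ is nonincreasing and vanishes for $k>d$. The sequence $b_k$ is nondecreasing and at most $b$.

For singular $A$ and $s>b$, set
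$$\alpha_0=\min_{k:\ \kappa_k\ge1}\frac{2(s-b_k)}{2s+\kappa_k},\qquad \alpha=\min\Big\{\alpha_0,\ \frac{2(s-b)}{\kappa}\Big\}.\tag{2.2}$$
For invertible $A$, set $\alpha_0=\alpha=\infty$.

### 2.3. Plug-in wavelet estimator

Suppose first that $A$ is known, so that $\varepsilon_1,\dots,\varepsilon_n$ are observed. Let $\varphi_n$ be the Fourier transform of their empirical measure, and put
$$F_n(t)=\prod_{j\ge0}\varphi_n(B^jt).$$
This is the Fourier transform of the stationary law of the autoregression driven by resampled innovations.

We use tensor products of Shannon wavelets with a separate level in each coordinate; see [13] for tensor bases in estimation. The univariate frequency bands are $I_0=[-1/2,1/2]$ and $I_j=\{u:2^{j-2}<|u|\le2^{j-1}\}$ for $j\ge1$. For an integer $m\ge0$, let
$$\mathcal J(m,s)=\{\mathbf j\in\mathbb N_0^d:\ s\max_ij_i-\beta\cdot\mathbf j\le(s-b)m\},\qquad \Omega=\bigcup_{\mathbf j\in\mathcal J(m,s)}I_{j_1}\times\dots\times I_{j_d}.$$
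Note that $\mathcal J(m,s)\subset\{0,\dots,m\}^d$. The estimator is
$$g_{n,m}(x)=\int_\Omega(2\pi\mathrm i\,t)^\beta F_n(t)e^{2\pi\mathrm i\,t\cdot x}dt.\tag{2.3}$$
It is a wavelet series over the levels in $\mathcal J(m,s)$. Its coefficients are formed as in [1, Eq. (2.3)], with the empirical law of the $X_i$ replaced by the resampled stationary law.

## 3. Assumptions and main results

We use the following assumptions.

**(H.1)** The matrix $A$ is stable, and $\mu$ is supported in the closed unit ball.

**(H.2)** The stationary law has a density $f$ with $\|f\|_{H^s}\le L$ and $\|f\|_\infty\le L$, where $s>b$.

**(H.3)** The matrix $A$ is singular, and $e_i\notin\operatorname{range}A^d$ whenever $\beta_i>0$.

Assumptions (H.1) and (H.2) are in force throughout, and $\mathcal P(A,s,L)$ denotes the class of laws $\mu$ that satisfy them. They require neither mixing nor a conditional density. Assumption (H.3) is used only where stated. It holds for every $\beta$ if $A$ is nilpotent, and for every singular $A$ if $\beta=0$.

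The minimax IMSE is
$$\mathcal R_n(A,\beta)=\inf_{g}\ \sup_{\mu\in\mathcal P(A,s,L)}\mathbb E\|g-\partial^\beta f\|_2^2,$$
where the estimators $g$ may depend on $A$, $s$ and $L$.

**Theorem 3.1.** *Let $n\ge3$, and let $T=2^m$ satisfy*
$$T^{2(s-b)}\le n^\alpha,\qquad T^{2s}\le n/\log^2n.\tag{3.1}$$
*Then $\mathbb E\|g_{n,m}-\partial^\beta f\|_2^2\le CT^{-2(s-b)}$ for every $\mu\in\mathcal P(A,s,L)$. In particular,*
$$\mathcal R_n(A,\beta)\le C\max\Big\{n^{-\alpha},\ \big(\log^2n/n\big)^{(s-b)/s}\Big\}.$$

**Theorem 3.2.** *Let $A$ be singular. There is $L_0=L_0(A,s)$ such that, for $L\ge L_0$ and all large $n$:*

1. *$\mathcal R_n(A,\beta)\ge cn^{-\alpha_0}$;*
2. *under (H.3), also $\mathcal R_n(A,\beta)\ge cn^{-2(s-b)/\kappa}$.*

*Both bounds remain true if $\mu$ is required to have a $C^\infty$ density.*

**Corollary 3.1.** *Let $A$ be singular and $L\ge L_0$. Then*
$$\max_{|\beta|=b}\mathcal R_n(A,\beta)\asymp n^{-2(s-b)/(2s+\kappa)}.\tag{3.2}$$
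*For each $\beta$ that satisfies (H.3),*
$$\mathcal R_n(A,\beta)\asymp n^{-2(s-b)/\kappa}+\sum_{k:\ \kappa_k\ge1}n^{-2(s-b_k)/(2s+\kappa_k)}.\tag{3.3}$$

**Remark 3.1.** The terms of (3.3) have a simple interpretation. Innovations at lags $k$ and beyond act inside $\operatorname{range}A^k$. They leave $\kappa_k$ directions of the innovation at lag $k-1$ unsmoothed, and only the $b_k$ differentiations transverse to that range amplify the resulting error. The first term has a different origin. A perturbation of the innovation law of constant size can affect $f$ only through a faint oscillation carried by an earlier innovation. At scale $n^{-1/\kappa}$, such a perturbation has too many parameters to be learned.

**Remark 3.2.** If $\mu$ has a $C^\infty$ density $p$, the conditional densities $p(\cdot-AX_{i-1})$ are smooth, equicontinuous and supported in a common ball. Their averages converge uniformly to $f$, by the ergodic theorem applied on a countable dense set. Conditions (C.1)–(C.4) of [1], which impose no uniform bounds, then hold. Adding them therefore does not improve the rates (3.2) and (3.3).

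### 3.1. Unknown matrix and unknown smoothness

The exponent $\alpha$ is a discontinuous function of $A$. Nevertheless, the Jordan structure need not be known or estimated.

**Theorem 3.3.** *There is an estimator $g_n^*$, depending only on $\beta$ and the data, such that for every stable $A$, every $s>b$ with $s\ge1/2$, every $L$ and all large $n$,*
$$\sup_{\mu\in\mathcal P(A,s,L)}\mathbb E\|g_n^*-\partial^\beta f\|_2^2\le C\max\Big\{n^{-\alpha},\ \big(\log^6n/n\big)^{(s-b)/s}\Big\}.$$
*For these $s$, it attains the rates (3.2) and (3.3) with no logarithmic loss.*

The estimator computes (2.3) on half of the sample, for a grid of matrices and levels, and selects one candidate with the other half. The selection rule follows the pairwise comparisons of [14, 15], combined with medians of means [16].

## 4. Application to the dimension-free rate

**Corollary 4.1.** *Let $L$ be sufficiently large.*

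1. *The minimax IMSE satisfies (1.1) for all $\beta$ of order $b$ if and only if $\kappa\le1$. If $\kappa=1$, then (1.1) is the exact order for the hardest such $\beta$. If $\kappa=0$, it can be improved by a power of $n$.*
2. *Fix $\beta$ and suppose that $\kappa\le2s+1$. Then $\mathcal R_n(A,\beta)$ satisfies (1.1) if and only if*
$$(s-b)(\kappa_k-1)\le(2s+1)(b-b_k)\quad\text{for all }k\ge1.\tag{4.1}$$

For $A=0$, formula (3.2) is the classical rate for independent data. The next two examples show what changes for other matrices.

**Example 4.1.** Let $d\ge2$ and $A=e_de_1^\top$, so that the last coordinate receives the previous value of the first. Then $A^2=0$, $\kappa_1=d-1$ and $\kappa_2=1$. Take $s=3$. The derivative $\partial f/\partial x_1$ has minimax IMSE of order $n^{-4/(d+5)}$. For $\partial f/\partial x_d$ we have $b_1=0$ and $b_2=1$, and each term of (3.3) dominates in turn:

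| Dimension | Minimax IMSE for $\partial f/\partial x_d$ | Dominant term of (3.3) |
|---|---|---|
| $2\le d\le5$ | $n^{-4/7}$ | $k=2$ |
| $6\le d\le13$ | $n^{-6/(d+5)}$ | $k=1$ |
| $d\ge13$ | $n^{-4/(d-1)}$ | $n^{-2(s-b)/\kappa}$ |

For this derivative, (1.1) is attainable exactly when $d\le5$.

**Example 4.2.** In $\mathbb R^4$, let $A=e_3e_1^\top+e_4e_2^\top$ and $A'=e_3e_2^\top+e_4e_3^\top$. These matrices have the same eigenvalues, singular values and range. Their Jordan blocks have sizes $(2,2)$ and $(3,1)$. For every $s>1$, the minimax IMSE for $\partial f/\partial x_4$ is of order $n^{-2(s-1)/(2s+2)}$ under $A$ and of order $n^{-2(s-1)/(2s+1)}$ under $A'$.

## 5. Concluding remarks

For first-order autoregressions with a singular matrix and bounded innovations, the corank determines the difficulty of the hardest derivative of each order. Under (H.3), formula (3.3) gives the difficulty of each derivative separately.

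When (H.3) fails, Theorems 3.1 and 3.2 still match if $\alpha=\alpha_0<(s-b)/s$. In the remaining cases, which include invertible $A$, the exact rate is not determined here. Uniform loss, unbounded innovations and higher-order autoregressions are also left open. The companion form of a higher-order autoregression is covered by Theorem 3.1 only when the whole state vector satisfies (H.2).

## A. Proofs

### A.1. The upper bound

Under (H.1), the stationary law and its resampled version are supported in the ball of radius $R_0=\sum_{j\ge0}\|A^j\|$. Put $\Lambda_T(t)=\prod_i(1-|t_i|/T)_+$. This is the Fourier transform of an even probability density $K_T$, a product of Fejér kernels.

**Lemma A.1.** *Let $\Pi$ be the Fourier transform of a probability measure, and let $S$ be any $d\times d$ matrix. For all $z\in\mathbb R^d$ and $T>0$,*
$$\int\mathbf 1\{St\in z+Q\}\,|\Pi(t)|^2\Lambda_T(t)\,dt\le C\int|\Pi(t)F(St)|^2\Lambda_T(t)\,dt,$$
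*where $C$ depends only on $d$ and $R_0$.*

*Proof.* Put $H=|\Pi|^2\Lambda_T$. Its inverse Fourier transform $\check H$ is the convolution of $K_T$ with a probability measure, so it is nonnegative. Choose $a>0$, depending only on $d$ and $R_0$, such that $|F|\ge1/2$ on $[-a,a]^d$. Then $\Lambda_a\le4|F|^2$. For every $z'\in\mathbb R^d$,
$$\begin{aligned}\int\Lambda_a(St-z')H(t)\,dt&=\int e^{-2\pi\mathrm i\,z'\cdot y}\check H(S^\top y)K_a(y)\,dy\\&\le\int\check H(S^\top y)K_a(y)\,dy\\&=\int\Lambda_a(St)H(t)\,dt\le4\int|F(St)|^2H(t)\,dt.\end{aligned}$$
The indicator of $z+Q$ is at most a constant times a sum of boundedly many translates of $\Lambda_a$. This proves the lemma. □

For $y,z\in\mathbb Z^d$, $k\ge1$ and $M\ge1$, put
$$F^*(y)=\sup_{y+Q}|F|,\qquad D_z=\sup_{z+Q}|\varphi_n-\varphi|.$$
Let $Z(k,y,M)$ be the set of $z\in\mathbb Z^d$ such that $z+Q$ meets
$$\{u\in\operatorname{range}B^{k-1}:\ |u|\le M,\ Bu\in y+Q\}.\tag{A.1}$$
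We use the norm $\|U\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{U^2/a^2}\le2\}$.

**Lemma A.2.** *Uniformly in $k,y,M$ and in summable weights $a_z\ge0$,*
$$\sum_{y'\in\mathbb Z^d}\langle y'\rangle^{2s}F^*(y')^2\le C,\qquad \#Z(k,y,M)\le CM^{\kappa_k},\qquad \Big\|\Big(\sum_za_zD_z^2\Big)^{1/2}\Big\|_{\psi_2}^2\le\frac Cn\sum_za_z .$$

*Proof.* Take $\chi\in C_c^\infty$ equal to one on the ball of radius $R_0$. Then $F=F*\mathcal F\chi$, and the Cauchy–Schwarz inequality gives
$$F^*(y')^2\le C\int|F(v)|^2\langle v-y'\rangle^{-2s-d-1}dv.$$
Multiply by $\langle y'\rangle^{2s}\le C\langle v\rangle^{2s}\langle v-y'\rangle^{2s}$ and sum. This gives the first bound.

Let $V=\operatorname{range}B^{k-1}$ and $V_0=V\cap\ker B$, so that $\dim V_0=\kappa_k$. The map $B$ is injective on the orthogonal complement of $V_0$ in $V$. The projection of (A.1) on that complement therefore has diameter at most $C$, and its projection on $V_0$ has diameter at most $2M$. This gives the second bound. The constant is uniform in $k$ because $V$ takes only finitely many values.

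The functions $u\mapsto e^{-2\pi\mathrm i(z+u)\cdot\varepsilon_i}$ are bounded in the Hilbert space $H^d(Q)$, uniformly in $z$, and this space embeds in $C(Q)$. A sum of $n$ independent centered Hilbert-space variables of norm at most $a$ has norm exceeding $x$ with probability at most $2e^{-x^2/(2na^2)}$ [17, Theorem 3.5]. Hence $\|D_z\|_{\psi_2}\le Cn^{-1/2}$. The third bound follows from the convexity of the exponential. □

*Proof of Theorem 3.1.* Put $w(t)=\prod_i\max(1,|t_i|)^{\beta_i}$. By construction, $\Omega\subset[-T/2,T/2]^d$, and
$$\langle t\rangle^s\le CT^{s-b}w(t)\ \text{ on }\Omega,\qquad w(t)\le CT^{-(s-b)}\langle t\rangle^s\ \text{ off }\Omega.\tag{A.2}$$
Plancherel's identity and (H.2) give
$$\|g_{n,m}-\partial^\beta f\|_2^2\le C\int_\Omega w^2|F_n-F|^2+CT^{-2(s-b)}.\tag{A.3}$$
By (2.2) and (3.1), whenever $\kappa_k\ge1$,
$$T^{(s-b)(2s+\kappa_k)/(s-b_k)}\le n,\qquad T^{\kappa_k}\le n.\tag{A.4}$$

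*Step 1: Replacing one lag at a time.* Define
$$\Pi_k(t)=\prod_{0\le j<k}\varphi_n(B^jt),\qquad G_k(t)=\Pi_k(t)F(B^kt),\qquad Y_k^2=\int|G_k|^2\Lambda_T .$$
Then $G_0=F$ and $Y_0\le L$. By (2.1),
$$G_k(t)-G_{k-1}(t)=\Pi_{k-1}(t)\,(\varphi_n-\varphi)(B^{k-1}t)\,F(B^kt).$$
For every sample, $\Pi_{k-1}$ is the Fourier transform of a probability measure. Apply Lemma A.1 with $S=B^{k-1}$ to each cube indexed by $Z(k,y,M)$. We obtain
$$\int_{\{B^kt\in y+Q,\ |B^{k-1}t|\le M\}}|G_k-G_{k-1}|^2\Lambda_T\le CY_{k-1}^2F^*(y)^2\sum_{z\in Z(k,y,M)}D_z^2.\tag{A.5}$$

*Step 2: Bounding $Y_k$.* On the support of $\Lambda_T$, we have $|B^{k-1}t|\le CT$. Summing (A.5) over $y$ gives
$$\int|G_k-G_{k-1}|^2\Lambda_T\le CY_{k-1}^2U_k^2,\qquad U_k^2=\sum_yF^*(y)^2\sum_{z\in Z(k,y,CT)}D_z^2.\tag{A.6}$$
Consequently $Y_k\le Y_{k-1}(1+CU_k)$. Lemma A.2 yields $\|U_k\|_{\psi_2}\le C(T^{\kappa_k}/n)^{1/2}$. This is at most $C$ when $\kappa_k\ge1$, by (A.4), and at most $Cn^{-1/2}$ otherwise.

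Let $N=\lceil C_1\log n\rceil$, with $C_1$ to be fixed in Step 4. At most $d$ indices have $\kappa_k\ge1$, so $\|\sum_{k\le N}U_k\|_{\psi_2}\le C$. It follows that
$$Y_*:=\max_{k\le N}Y_k\le L\exp\Big(C\sum_{k\le N}U_k\Big)$$
satisfies $\mathbb EY_*^4\le C$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,[Y_*^2D_z^2]\le C/n\quad\text{for every }z.\tag{A.7}$$

*Step 3: The indices $k\le N$ with $\kappa_k\ge1$.* If $e_i=A^kv$, then $t_i=v\cdot B^kt$. Therefore
$$w(t)\le C\langle t\rangle^{b_k}\langle B^kt\rangle^{b-b_k}.$$
Let $t\in\Omega$ and $B^kt\in y+Q$, which forces $\langle y\rangle\le CT$. Put
$$\vartheta=\frac{b-b_k}{s-b_k},\qquad M_y=T^{1-\vartheta}\langle y\rangle^{\vartheta}.$$
The first inequality in (A.2) gives $\langle t\rangle\le CM_y$. Hence
$$w(t)\le CM_y^{b_k}\langle y\rangle^{b-b_k}=CT^{-(s-b)}M_y^s.$$
Since $\Lambda_T\ge2^{-d}$ on $\Omega$, we may apply (A.5) with $M=CM_y$. With (A.7) and Lemma A.2, this gives
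$$\mathbb E\int_\Omega w^2|G_k-G_{k-1}|^2\le CT^{-2(s-b)}\sum_{\langle y\rangle\le CT}F^*(y)^2\,\frac{M_y^{2s+\kappa_k}}n.$$
The function $R\mapsto(T^{1-\vartheta}R^\vartheta)^{2s+\kappa_k}R^{-2s}$ is a multiple of a fixed power of $R$. By (A.4), it is at most $n$ at both $R=1$ and $R=T$. Thus $M_y^{2s+\kappa_k}\le Cn\langle y\rangle^{2s}$ throughout the sum. Lemma A.2 now gives
$$\mathbb E\int_\Omega w^2|G_k-G_{k-1}|^2\le CT^{-2(s-b)}.$$

*Step 4: The remaining indices.* If $k\le N$ and $\kappa_k=0$, use $w\le T^b$ on $\Omega$. By (A.6), (A.7) and Lemma A.2,
$$\mathbb E\int_\Omega w^2|G_k-G_{k-1}|^2\le CT^{2b}/n.$$
Also,
$$|F_n(t)-G_N(t)|\le|F_n(B^Nt)-F(B^Nt)|\le C\rho^N|t|.$$
As $T\le n^{1/(2s)}$, we can choose $C_1$ so that $\int_\Omega w^2|F_n-G_N|^2\le C/n$. Minkowski's inequality yields
$$\Big(\mathbb E\int_\Omega w^2|F_n-F|^2\Big)^{1/2}\le CT^{-(s-b)}+C\,\frac{T^b\log n}{\sqrt n}\le CT^{-(s-b)},$$
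by the second condition in (3.1). Together with (A.3), this proves the first assertion. The second follows by taking the largest $m$ allowed by (3.1). □

### A.2. The lower bounds

The first lemma combines the Varshamov–Gilbert bound with a standard testing inequality [18, Lemma 2.9 and Theorem 2.5].

**Lemma A.3.** *Let $N\ge8$, and let laws $P_\omega$ and functions $g_\omega\in L_2$ be indexed by $\omega\in\{0,1\}^N$. Suppose that $\mathrm{KL}(P_\omega,P_0)\le N/200$ for all $\omega$. Suppose also that $\|g_\omega-g_{\omega'}\|_2\ge\Delta$ whenever $\omega$ and $\omega'$ differ in at least $N/8$ places. Then every estimator $g$ satisfies $\max_\omega\mathbb E_\omega\|g-g_\omega\|_2^2\ge c\Delta^2$, with $c$ an absolute constant.*

We call such pairs $\omega,\omega'$ *distant*.

**Lemma A.4.** *Let $k$ be the size of a Jordan block of $A$ at zero. There is a basis $(\tau_{a,j})$ of $\ker B^d$, with $1\le a\le\kappa$ and $1\le j\le\ell_a$, such that:*

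- *$B\tau_{a,1}=0$, and $B\tau_{a,j}=\tau_{a,j-1}$ for $j\ge2$;*
- *$\ell_1=k$, and $\ell_a\ge k$ exactly when $a\le\kappa_k$;*
- *$\tau_{1,k}\cdot e_i\ne0$ whenever $e_i\notin\operatorname{range}A^k$.*

*Proof.* A suitably ordered Jordan basis has the first two properties. For $\tau\in\ker B^k$, replace its first chain by $B^{k-1}\tau,\dots,B\tau,\tau$. The determinant of the new system in $\ker B^d$ is a polynomial in $\tau$, and it is nonzero at the original $\tau_{1,k}$. Since $\ker B^k=(\operatorname{range}A^k)^\perp$, each form $\tau\mapsto\tau\cdot e_i$ with $e_i\notin\operatorname{range}A^k$ is also a nonzero polynomial on $\ker B^k$. Choose $\tau$ at which none of these polynomials vanishes. □

*Proof of Theorem 3.2.*

*Step 1: Coordinates and bumps.* Given a block size $k$, complete the basis of Lemma A.4 by a basis of $\operatorname{range}B^d$. The inner products of $x$ with these vectors form coordinates $x_{a,j}=\tau_{a,j}\cdot x$ and $x^\circ$. Multiply all basis vectors by one large constant, so that points with coordinates in $[-2,2]^d$ have norm at most $1/2$. The recursion becomes
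$$(X_i)_{a,1}=(\varepsilon_i)_{a,1},\qquad (X_i)_{a,j}=(X_{i-1})_{a,j-1}+(\varepsilon_i)_{a,j}\quad(j\ge2),\tag{A.8}$$
and $X_i^\circ$ follows a separate stable autoregression. If $t$ has coefficients $\theta$ in this basis, then $F(t)$ is the Fourier transform at $\theta$ of the law of the coordinate vector. The change of coordinates affects all norms by fixed factors only.

Fix a $C^\infty$ density $p_0$ supported in $[-2,2]$ and equal to $1/3$ on $[-1,1]$. In both constructions below, the coordinates of $\varepsilon_i^\circ$ have density $p_0$ and are independent of each other and of all other innovation coordinates. Then $X_0^\circ$ has a fixed $C_c^\infty$ density. By (A.8), the remaining coordinates of the sample depend on at most $n+d$ innovations. The divergence between two sample laws is therefore at most $n+d$ times the divergence between the innovation laws.

Choose $\psi\in C_c^\infty(0,1)$ with
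$$|\psi|\le\tfrac16,\qquad |\mathcal F\psi(v)|\le C\min(1,|v|^s),\qquad \mathcal F\psi(v)\ne0\ \text{ for }v\ne0.$$
To obtain it, take a nonzero even real $\chi_0\in C_c^\infty(-1/4,1/4)$. The function $(\chi_0*\chi_0)(x)e^{-\pi x^2}$ has a strictly positive Fourier transform. Differentiate it $\lceil s\rceil$ times, translate by $1/2$ and multiply by a small constant. Note that $\int\psi=0$.

For integers $r,M\ge1$ and $\omega\in\{0,1\}^{M^r}$, put
$$u_\omega(y)=\sum_{\nu\in\{0,\dots,M-1\}^r}\omega_\nu\prod_{a=1}^r\psi(My_a-\nu_a),\qquad y\in\mathbb R^r.$$
This function is supported in $[0,1]^r$, is bounded by $6^{-r}$, and integrates to zero in each variable. Its summands have disjoint supports, so interpolation between integer orders gives $\|u_\omega\|_{H^s}\le CM^s$.

For fixed $K\ge1$, let $W_K=M\big([K,K+1]\times[1,2]^{r-1}\big)$. We have
$$\mathcal Fu_\omega(\theta)=M^{-r}\prod_a\mathcal F\psi(\theta_a/M)\sum_\nu\omega_\nu e^{-2\pi\mathrm i\,\nu\cdot\theta/M}.$$
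On $W_K$, the product is bounded away from zero in modulus and the exponentials are orthogonal. Hence, for distant $\omega,\omega'$,
$$\|\mathcal Fu_\omega-\mathcal Fu_{\omega'}\|_{L_2(W_K)}\ge c_K>0.\tag{A.9}$$

*Step 2: Proof of part 1.* Suppose that $\kappa_k\ge1$, and let $k'$ be the smallest block size with $k'\ge k$. Then $\kappa_{k'}=\kappa_k$ and $b_{k'}\ge b_k$. The minimum defining $\alpha_0$ is therefore attained at a block size. Fix such a $k$, put $r=\kappa_k$, and let $M$ be the least integer with $M^{2s+r}\ge200(n+d)$.

Give the innovation coordinates $(\varepsilon_{a,1})_{a\le r}$ the density
$$q_\omega=p_0^{\otimes r}+M^{-s}u_\omega.$$
Let the $\varepsilon_{a,1}$ with $a>r$ have density $p_0$, independently of everything else, and put $\varepsilon_{a,j}=0$ for $j\ge2$. The chi-square bound gives $\mathrm{KL}(q_\omega,q_0)\le3^rM^{-2s}\|u_\omega\|_2^2\le M^{-2s}$. Thus the sample laws satisfy $\mathrm{KL}(P_\omega,P_0)\le M^r/200$.

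By (A.8), $(X_0)_{a,j}=(\varepsilon_{1-j})_{a,1}$. Write $y_j=(x_{a,j})_{a\le r}$ for $j\le k$, and let $y'$ collect all other coordinates. The stationary density of the coordinates is
$$q_\omega(y_1)\cdots q_\omega(y_k)\,h(y'),$$
where $h\in C_c^\infty$ does not depend on $\omega$ or $M$. Indeed, the first chain ends at $j=k$, and integrating out the first variable of $q_\omega$ removes the perturbation. If $y'$ is empty, we take $h=1$. The $q_\omega$ are bounded in $H^s$ and in $L_\infty$, so (H.2) holds for $L\ge L_0$.

Let $\theta_1,\dots,\theta_k,\theta'$ be the corresponding frequency variables. Choose $c_0>0$ so small that $|\mathcal Fq_\omega|\ge1/2$ on the ball of radius $c_0$, for all $\omega$ and $M$. Consider the region
$$\theta_k\in W_K,\qquad |\theta_j|\le c_0\ \ (j<k),\qquad |\theta'|\le1.$$
If $e_i\notin\operatorname{range}A^k$, then on this region
$$|t_i|\ge KM|\tau_{1,k}\cdot e_i|-CM\ge M,$$
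once $K$ is fixed large enough. If $e_i\in\operatorname{range}A^k$, then $e_i\perp\ker B^k$, so $t_i$ is a nonzero linear form in $\theta'$ alone. Hence $|t^\beta|\ge M^{b_k}|P(\theta')|$ for a fixed nonzero polynomial $P$. Moreover, $\int_{|\theta'|\le1}|P\,\mathcal Fh|^2>0$, because $\mathcal Fh(0)=1$.

Take distant $\omega,\omega'$, and write $a_j=\mathcal Fq_\omega(\theta_j)$ and $a_j'=\mathcal Fq_{\omega'}(\theta_j)$. Then
$$\prod_{j\le k}a_j-\prod_{j\le k}a_j'=(a_k-a_k')\prod_{j<k}a_j+a_k'\Big(\prod_{j<k}a_j-\prod_{j<k}a_j'\Big).$$
As a function of $\theta_k$, the first term has $L_2(W_K)$ norm at least $cM^{-s}$, by (A.9). The second has norm at most $CM^{-2s}$, because $|a_j-a_j'|\le M^{-s}$ and $\|\mathcal Fq_{\omega'}\|_{L_2(W_K)}\le CM^{-s}$. For large $n$, Plancherel's identity gives
$$\|\partial^\beta f_\omega-\partial^\beta f_{\omega'}\|_2\ge cM^{b_k-s}.$$
Lemma A.3 yields the lower bound $cn^{-2(s-b_k)/(2s+\kappa_k)}=cn^{-\alpha_0}$.

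*Step 3: Proof of part 2.* If $b_1=b$, the claim follows from part 1, since $2s+\kappa>\kappa$. Suppose that $b_1<b$, so that $s>b\ge1$. Let $k$ be the largest block size. Then $\operatorname{range}A^k=\operatorname{range}A^d$, so (H.3) gives $b_k=b$. In particular $k\ge2$. Use Lemma A.4 for this $k$, take $r=\kappa$, and let $M$ be the least integer with $M^\kappa\ge200(n+d)$.

The function
$$q(x)=p_0(x)+M^{1/2-s}\psi(Mx+1)$$
is a density, equals $1/3$ on $[0,1]$, and is bounded in $H^s$ and $L_\infty$ uniformly in $M$. Give $\xi=(\varepsilon_{a,1})_{a\le\kappa}$ the density $q\otimes p_0^{\otimes(\kappa-1)}$. Given $\xi$, let the coordinate $\varepsilon_{1,k}$ have density
$$p_M+u_\omega(\xi)\psi_M,\qquad\text{where }p_M=Mp_0(M\,\cdot),\quad \psi_M=M\psi(M\,\cdot).$$
Set the other $\varepsilon_{a,j}$ with $j\ge2$ equal to zero. The divergence from the law with $\omega=0$ is at most $3\int\psi^2\le1$ per innovation. Thus $\mathrm{KL}(P_\omega,P_0)\le M^\kappa/200$.

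By (A.8),
$$(X_0)_{1,k}=(\varepsilon_{1-k})_{1,1}+(\varepsilon_0)_{1,k}.$$
The first summand has density $q$. It is independent of the vector formed by the second summand and all other coordinates of $X_0$. Put $y_1=(x_{a,1})_{a\le\kappa}$. The stationary density of the coordinates is therefore
$$\Big[(q\otimes p_0^{\otimes(\kappa-1)})(y_1)\,(q*p_M)(x_{1,k})+3^{-\kappa}u_\omega(y_1)\,(q*\psi_M)(x_{1,k})\Big]\prod_{1<j<k}q(x_{1,j})\ h(y'),\tag{A.10}$$
where $h$ is a fixed $C_c^\infty$ density of the remaining coordinates $y'$.

Since $\mathcal F(q*\psi_M)(v)=\mathcal Fq(v)\,\mathcal F\psi(v/M)$, we have $\|q*\psi_M\|_2\le CM^{-s}$ and $\|q*\psi_M\|_{H^s}\le C$. Consequently
$$\|u_\omega\otimes(q*\psi_M)\|_{H^s}\le C\big(\|u_\omega\|_{H^s}\|q*\psi_M\|_2+\|u_\omega\|_2\|q*\psi_M\|_{H^s}\big)\le C.$$
The other factors in (A.10) are bounded in $H^s$, and all factors are bounded in $L_\infty$. So (H.2) holds after enlarging $L_0$.

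Consider the region where the frequency dual to $y_1$ lies in $W_1$, the frequency $v$ dual to $x_{1,k}$ lies in $[KM,(K+1)M]$, and all other frequencies are at most a small constant in modulus. By Lemma A.4 and $b_k=b$, we have $|t^\beta|\ge M^b$ there, once $K$ is fixed large enough. The transforms of the factors outside the bracket in (A.10) have modulus at least $1/2$. Since $\mathcal Fp_0$ decays rapidly, we also have, for large $M$,
$$|\mathcal F(q*\psi_M)(v)|\ge\big(M^{-1/2-s}|\mathcal F\psi(v/M)|-|\mathcal Fp_0(v)|\big)\,|\mathcal F\psi(v/M)|\ge cM^{-1/2-s}.$$
The first term in the bracket does not depend on $\omega$. For distant $\omega,\omega'$, (A.9) and Plancherel's identity thus give
$$\|\partial^\beta f_\omega-\partial^\beta f_{\omega'}\|_2\ge cM^{b-s}.$$
Lemma A.3 yields the lower bound $cn^{-2(s-b)/\kappa}$.

*Step 4: Smooth innovations.* Fix $n$. In either construction, add to every innovation an independent variable with a $C^\infty$ density supported in the ball of radius $\eta\le1/2$. This adds to the sample an independent process whose law does not depend on $\omega$, so the divergences do not increase. Each $f_\omega$ is convolved with a probability measure supported in the ball of radius $R_0\eta$. Hence (H.2) is preserved, and each of the finitely many functions $\partial^\beta f_\omega$ changes by $o(1)$ in $L_2$ as $\eta\to0$. For small $\eta$, at least half of the separation remains. □

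### A.3. Adaptation and the corollaries

*Proof of Theorem 3.3.*

*Step 1: The estimator.* Let $n_1=\lfloor n/2\rfloor$. A candidate $\gamma$ consists of:

- a stable matrix $A'$ with entries in $n^{-(b+d+2)}\mathbb Z\cap[-n,n]$;
- a level $m\ge0$ with $T_\gamma:=2^m\le n$;
- a set of the form $\mathcal J(m,s')$ with $s'>b$.

For fixed $m$, the sets $\mathcal J(m,s')$ are subsets of $\{0,\dots,m\}^d$ that increase with $s'$. There are therefore at most $n^C$ candidates. Let $g_\gamma$ be (2.3), computed with $A'$ from the residuals $X_i-A'X_{i-1}$, $1\le i\le n_1$. Put
$$\lambda_\gamma=\frac{T_\gamma^b\log^3n}{\sqrt n},\qquad v_{\gamma\gamma'}=\frac{g_\gamma-g_{\gamma'}}{\|g_\gamma-g_{\gamma'}\|_2},$$
with $v_{\gamma\gamma'}=0$ if the two functions coincide.

Let $J=\lceil\log^2n\rceil$ and $p=\lfloor n/(2J^2)\rfloor$. Split the points $V_i=X_{n_1+iJ}$, $1\le i\le Jp$, into $J$ groups of size $p$. Let $\Theta(v)$ be the lower median of the $J$ group means of $(-1)^b\partial^\beta v(V_i)$. Writing $(\cdot,\cdot)$ for the inner product of $L_2$, define $g_n^*=g_{\hat\gamma}$, where $\hat\gamma$ minimizes
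$$\operatorname{crit}(\gamma)=\max_{\gamma'}\big\{|(g_\gamma,v_{\gamma\gamma'})-\Theta(v_{\gamma\gamma'})|-\lambda_{\gamma'}\big\}+\lambda_\gamma.$$
Ties are broken in a fixed order, and $g_n^*=0$ if $p=0$.

*Step 2: Accuracy of $\Theta$.* Let $X_i'$ be i.i.d. with density $f$, independent of the process. The variables
$$\tilde V_i=\sum_{0\le j<J}A^j\varepsilon_{n_1+iJ-j}+A^JX_i'$$
are i.i.d. with density $f$ and independent of $X_0,\dots,X_{n_1}$. They satisfy $|V_i-\tilde V_i|\le C\rho^J$.

Condition on $X_0,\dots,X_{n_1}$. The function $v=v_{\gamma\gamma'}$ has norm at most one and spectrum in $[-T/2,T/2]^d$, where $T=\max(T_\gamma,T_{\gamma'})\le n$. So $\partial^\beta v$ has Lipschitz constant at most $Cn^{b+1+d/2}$. Replacing $V_i$ by $\tilde V_i$ therefore changes $\Theta(v)$ by at most $1/n$ for large $n$.

The variable $(-1)^b\partial^\beta v(\tilde V_i)$ has mean $(\partial^\beta f,v)$ and variance at most $L(\pi T)^{2b}$. By Chebyshev's inequality, each group mean is within $2(\pi T)^b\sqrt{L/p}$ of this mean with probability at least $3/4$. By Hoeffding's inequality, the median is within the same distance except with probability $e^{-J/8}$. Now $p^{-1/2}\le Cn^{-1/2}\log^2n$. Hence, for large $n$ and outside an event of probability at most $n^Ce^{-J/8}$,
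$$|\Theta(v_{\gamma\gamma'})-(\partial^\beta f,v_{\gamma\gamma'})|\le\lambda_\gamma+\lambda_{\gamma'}\quad\text{for all }\gamma,\gamma'.\tag{A.11}$$
Every candidate has norm at most $Cn^{b+d/2}$, so the exceptional event contributes $O(1/n)$ to the risk.

*Step 3: An oracle inequality.* Fix $\gamma$, and put $E_\gamma=\|g_\gamma-\partial^\beta f\|_2$. On (A.11),
$$\operatorname{crit}(\hat\gamma)\le\operatorname{crit}(\gamma)\le E_\gamma+2\lambda_\gamma.$$
With $v=v_{\hat\gamma\gamma}$, it follows that
$$\begin{aligned}\|g_{\hat\gamma}-g_\gamma\|_2&\le|(g_{\hat\gamma},v)-\Theta(v)|+|\Theta(v)-(g_\gamma,v)|\\&\le\big(\operatorname{crit}(\hat\gamma)-\lambda_{\hat\gamma}+\lambda_\gamma\big)+\big(E_\gamma+\lambda_{\hat\gamma}+\lambda_\gamma\big)\le2E_\gamma+4\lambda_\gamma.\end{aligned}$$
Consequently
$$\mathbb E\|g_n^*-\partial^\beta f\|_2^2\le C\big(\mathbb E[E_\gamma^2]+\lambda_\gamma^2+1/n\big).\tag{A.12}$$

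*Step 4: A good candidate.* Let $T=2^m$ be the largest power of two with $T^{2(s-b)}\le n_1^\alpha$ and $T^{2s}\le n_1/\log^6n$. Since $s\ge1/2$, we have $T\le n$. Let $\gamma$ consist of this level, the set $\mathcal J(m,s)$ and a grid matrix $A'$ nearest to $A$, which is stable for large $n$. Then $\lambda_\gamma\le T^{-(s-b)}$.

The resampled stationary law under $A'$ is the law of
$$\sum_{j\ge0}(A')^j\big(X_{i_j}-A'X_{i_j-1}\big),$$
where the $i_j$ are i.i.d. uniform on $\{1,\dots,n_1\}$. All matrices near $A$ are uniform contractions in one fixed norm, and $|X_i|\le R_0$. This sum is therefore Lipschitz in $A'$ near $A$, uniformly in the data and the indices. Replacing $A$ by $A'$ thus changes $F_{n_1}(t)$ by at most $C|t|n^{-(b+d+2)}$, and so $\|g_\gamma-g_{n_1,m}\|_2\le C/n$. Theorem 3.1 gives $\mathbb E[E_\gamma^2]\le CT^{-2(s-b)}$, and (A.12) proves the stated bound.

The exponents of the rates (3.2) and (3.3) are at most $2(s-b)/(2s+1)$, as shown in the next proof. This is less than $(s-b)/s$, so the logarithmic term is negligible for them. □

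*Proof of Corollary 3.1.* Under (H.3), the largest block size $k$ has $b_k=b$ and $\kappa_k\ge1$. Hence
$$\alpha\le\frac{2(s-b)}{2s+1}<\frac{s-b}s.$$
The upper bound in Theorem 3.1 is then of order $n^{-\alpha}$, and Theorem 3.2 matches it. This proves (3.3).

For any $\beta$ of order $b$, the inequalities $b_k\le b$ and $\kappa_k\le\kappa$ give $\alpha\ge2(s-b)/(2s+\kappa)$. Since $\kappa\ge1$, Theorem 3.1 gives the upper bound in (3.2). As $A$ is singular, some $e_i$ lies outside its range. For $\beta=be_i$ we have $b_1=b$, and part 1 of Theorem 3.2 gives the matching lower bound. □

*Proof of Corollary 4.1.* Part 1 follows from (3.2) if $\kappa\ge1$, and from Theorem 3.1 if $\kappa=0$.

For part 2, put $\alpha_*=2(s-b)/(2s+1)$. Inequality (4.1) is automatic when $\kappa_k=0$, and otherwise it is equivalent to $2(s-b_k)/(2s+\kappa_k)\ge\alpha_*$. Thus (4.1) says exactly that $\alpha_0\ge\alpha_*$. If it holds, then $\kappa\le2s+1$ gives $\alpha\ge\alpha_*$, and Theorem 3.1 yields (1.1). If it fails, part 1 of Theorem 3.2 excludes (1.1). □
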